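# A CUBE-ROOT LAW FOR CONVEX REPRESENTATION BASED RADEMACHER BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constraining the geometry of the last layer is an appealing way to control the generalization error of a deep network, because the resulting bounds ignore its depth and its weights. We determine how many samples such bounds can save over kernel methods. We consider all bounds on the Rademacher complexity that use only convex constraints, with a positive tolerance, and convex Lipschitz penalties on the inner products of the classifier and the representations of $k$ samples at a time. Suppose that such a bound has expectation at most $\epsilon$ with $m$ samples. We prove that one fixed kernel, with sample complexity $O(m^{\min(k-1,3)})$, then approximates every network in the family to mean absolute error $2\sqrt{k}\,\epsilon$ (or $2\epsilon^{1/3}$ if $k=2$). The hidden constant is polynomial in $k$, $1/\epsilon$, the inverse tolerance and the Lipschitz constant, and the exponent is optimal for every $k$. With these parameters fixed, pairs save only a constant factor, triples can save a square root, quadruples can save a cube root, and larger batches cannot improve the exponent. Convexity is essential: allowing two intervals per inner product, at inverse polynomial tolerance, can give an exponential saving.

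## 1 INTRODUCTION

Deep networks are valued for learning their representation, whereas a kernel method fixes it in advance. A generalization bound can explain this advantage only if it is small for families of networks that no fixed kernel handles. We ask when this is possible for bounds on the empirical Rademacher complexity (ERC) (Bartlett & Mendelson, 2002) that inspect only the last layer.

Most bounds on the ERC use the norms of the weights (Neyshabur et al., 2015; Golowich et al., 2018). Sokolić et al. (2016) proposed to constrain the inner products between the representations of the samples instead, and obtained a bound that does not involve the number of layers. Huang et al. (2015) studied a related graph penalty. Some limitations of neighbouring approaches are known. Analyses of contrastive learning that ignore the architecture can be vacuous (Saunshi et al., 2022). Several semidefinite relaxations of shallow networks lose their generalization guarantees (Bach, 2017), and sum-of-squares lower bounds are known for specific statistical problems (Barak et al., 2016; Diakonikolas et al., 2024). These results concern particular losses or distributions. Our comparison with kernels holds for every family of networks and every distribution, and its exponent is exact.

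Our contributions are as follows:

- We show that a small convex bound on batches of size $k$ implies a good kernel with sample complexity $O(m^{\min(k-1,3)})$, when the batch size, the accuracy, the tolerance and the Lipschitz constant are fixed (Theorem 1).
- We show that each of the exponents $1,2,3$ is attained (Theorem 2).
- We show that non-convex constraints on pairs escape this law. Suppose a family of classifiers is computed by circuits of polynomial size, and the distribution has sufficiently small atoms. Then a representation computes the family on most inputs, and two-valued constraints on it give a small bound with polynomially many samples (Theorem 3).

### 1.1 BACKGROUND

Let $\mathbf x_1,\dots,\mathbf x_m$ be independent samples from a distribution $P$ on $\mathbb R^N$. A family $\mathcal G$ consists of networks $g_\theta(\mathbf x)=\mathbf v_\theta^Tf_\theta(\mathbf x)$. The classifier $\mathbf v_\theta$ and the representation $f_\theta(\mathbf x)$ lie in the unit ball of $\ell_2$. Apart from measurability, nothing else is assumed. With independent uniform signs $\xi_i$, the one-sided ERC is

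$$\hat R_m(\mathcal G)=\mathbb E_\xi\sup_\theta\frac1m\sum_{i=1}^m\xi_ig_\theta(\mathbf x_i).$$

**Representation based bounds.** Let $G_\theta$ be the Gram matrix of $\mathbf v_\theta,f_\theta(\mathbf x_1),\dots,f_\theta(\mathbf x_m)$, indexed by $0,\dots,m$. For a batch $T\subseteq\{1,\dots,m\}$, write $K[T]$ for the principal submatrix of $K$ on $T\cup\{0\}$. Distances between matrices are measured by the largest absolute entry of their difference.

Fix a batch size $2\le k\le m$ and a number $\Lambda\ge1$. Let $\mathcal K$ be the set of positive semidefinite matrices $K$ such that

$$\operatorname{dist}\big(K[T],\ \operatorname{conv}\{G_\theta[T]\}_\theta\big)\le1/\Lambda\qquad\text{for all }|T|\le k. \tag{1}$$

A *penalty* is a function $\Omega(K)=\sum_{|T|\le k}\omega_T(K[T])$, where $\omega_T$ is convex and $L_T$-Lipschitz and $\sum_TL_T\le\Lambda$. It may depend on the whole sample, but not on $\xi$. Define

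$$\hat B_m=\sup_\theta\Omega(G_\theta)+\mathbb E_\xi\sup_{K\in\mathcal K}\Big[\frac1m\sum_{i=1}^m\xi_iK_{0i}-\Omega(K)\Big]. \tag{2}$$

Since $G_\theta\in\mathcal K$, we have $\hat B_m\ge\hat R_m(\mathcal G)\ge0$.

Condition (1) imposes *every* convex constraint on batches that the family satisfies, with tolerance $1/\Lambda$. An argument that uses only such constraints and the penalty therefore cannot improve on (2). The interval constraints of Sokolić et al. (2016) have $k=2$. So does their penalty $\sum_{i\ne l}K_{il}$, normalized as an average.

**Kernel methods.** The best approximation of $\mathcal G$ by one kernel with norm budget $D$ is

$$A_D=\inf_{\Phi:\ \mathbb E\|\Phi(\mathbf x)\|^2\le1}\ \sup_\theta\ \inf_{\|\mathbf u\|^2\le D}\ \mathbb E\big|g_\theta(\mathbf x)-\mathbf u^T\Phi(\mathbf x)\big|,$$

where $\Phi$ takes values in $\ell_2$. This is a variant of the approximate margin complexity of Kamath et al. (2020). The class $\{\mathbf u^T\Phi:\|\mathbf u\|^2\le D\}$ has expected ERC at most $\sqrt{D/m}$. Hence $O(D/\epsilon^2)$ samples suffice for a kernel method to match the best network in $\mathcal G$ up to $A_D+\epsilon$, in expectation, under any 1-Lipschitz loss. The map $\Phi$ depends only on $\mathcal G$ and $P$.

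If $\chi_1,\dots,\chi_n$ are orthonormal $\pm1$-valued functions, and each satisfies $|\mathbb E\chi_ag|\ge\rho$ for some $g\in\mathcal G$, then

$$A_D\ge\rho-\sqrt{D/n}. \tag{3}$$

Indeed, Bessel's inequality gives an $a$ with $\|\mathbb E\chi_a\Phi\|^2\le1/n$, and $\mathbb E|g-\mathbf u^T\Phi|\ge|\mathbb E\chi_a(g-\mathbf u^T\Phi)|$.

## 2 CONVEX REPRESENTATION BASED REGULARIZATION

In this section we compare $\hat B_m$ with $A_D$. The proofs of the theorems are in Section 4. Put

$$r_k=\min(k-1,3).$$

**Theorem 1.** *Let $0<\gamma\le1$ and $D=2(20k\Lambda/\gamma)^9\,m^{r_k}$. For every family, every distribution and every penalty,*

$$\mathbb E\hat B_m\ge\frac{A_D}{\sqrt k}-\gamma\quad\text{if }k\ge3,\qquad\qquad\mathbb E\hat B_m\ge\frac{A_D^3}{4}-\gamma\quad\text{if }k=2.$$

A single family shows that none of the exponents can be lowered.

**Theorem 2.** *Let $P$ be uniform on $\{0,1\}^N$ and let $n=2^N$. Take $\mathbf v_\theta=1$ and $f_\theta(\mathbf x)=(-1)^{\theta^T\mathbf x}$ for $\theta\in\{0,1\}^N$. Then $A_D\ge1-\sqrt{D/n}$ for all $D$. If $m=tq$ with integers $t\ge4$ and $q\ge(t^4n)^{1/r_k}$, and if $\Lambda\ge t$, then the bound with $\Omega=0$ satisfies*

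$$\mathbb E\hat B_m\le8/\sqrt t.$$

We make several remarks on these results.

- **The law.** If $\mathbb E\hat B_m\le\epsilon\le1$, Theorem 1 with $\gamma=\epsilon$ gives $A_D\le2\sqrt k\,\epsilon$, or $A_D\le2\epsilon^{1/3}$ for pairs, with $D=O_{k,\Lambda,\epsilon}(m^{r_k})$. In Theorem 2 the bound is an arbitrarily small constant, while $A_D\ge1/2$ up to a budget of order $m^{r_k}$. Thus, if kernels need a budget of order $n$, the smallest possible sample size for a convex bound has the following order.

| Batch size | $2$ | $3$ | any fixed $k\ge4$ |
|---|---|---|---|
| Samples | $n$ | $n^{1/2}$ | $n^{1/3}$ |

- **The source of the gain.** For $k=4$, the proof of Theorem 2 uses only that $f(\mathbf x)^Tf(\mathbf x')$ is invariant when both inputs are shifted by the same group element. Equivariance of the representation therefore already attains the best exponent.

- **Growing batches.** The factor $1/\sqrt k$ is optimal up to $O(\sqrt{\log m})$. If $k$ divides $m$, splitting the sample into batches gives $\hat B_m\le\sqrt{2\ln(n)/k}+1/\Lambda$ for the family of Theorem 2 with $\Omega=0$. Now take $\Lambda=k$, $\gamma=1/(4\sqrt k)$ and $4D\le n<8D$.

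- **Scope.** The kernel in Theorem 1 need not be efficiently computable. We make no claim about zero tolerance, or about the optimal exponent when $\Lambda$ grows polynomially with $m$.

Theorem 1 also separates the two approaches considered by Sokolić et al. (2016). On inputs of unit norm, ReLU networks with $L$ layers and $\prod_i\|\mathbf W_i\|_F\le1$ have ERC $O(\sqrt{L/m})$ (Golowich et al., 2018). For a fixed batch size, convex representation based bounds need exponentially many samples to reach inverse polynomial accuracy on this family, unless their tolerance is exponentially small.

**Corollary 1.** *Let $N$ be sufficiently large and let $P$ be uniform on $\{\pm N^{-1/2}\}^N$. Suppose that $\mathcal G$ contains all the neurons $[\mathbf w^T\mathbf x]_+$ with $\|\mathbf w\|=1$. If $k\ge3$ and $m,\Lambda\le2^{N/30}$, then $\mathbb E\hat B_m\ge1/(6\sqrt k\,N^{3/2})$ for every penalty.*

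*Proof.* For a set $I$ of even size $a\ge2$, take $\mathbf w=\mathbf 1_I/\sqrt a$. The absolute correlation of this neuron with $\prod_{i\in I}\operatorname{sign}x_i$ is

$$\frac{1}{2\sqrt{aN}}\,2^{2-a}\binom{a-2}{a/2-1}\ge\frac1{2\sqrt{aN}\sqrt{2a}}\ge\frac1{3N^{3/2}}.$$

There are $2^{N-1}-1$ such sets. With $\gamma=1/(12\sqrt k\,N^{3/2})$, the budget in Theorem 1 is at most $N^{O(1)}2^{0.85N}$. So (3) gives $A_D\ge1/(4N^{3/2})$, and Theorem 1 applies. ∎

## 3 NON-CONVEX REPRESENTATION BASED REGULARIZATION

We now restrict an inner product to a union of two short intervals. Let $h_\theta$, $\theta\in\{0,1\}^p$, be $\pm1$-valued classifiers. We say that they have *circuit size $s$* if, for every $\mathbf x$, the map $\theta\mapsto h_\theta(\mathbf x)$ is computed by a NAND circuit with $s$ wires. The first $p$ wires carry $\theta$, and the last carries the output. For a network evaluated in finite precision, $s$ is polynomial in the number of operations and the word length.

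**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\{h_\theta\}$ have circuit size $s$, let $0<\epsilon<1$, and suppose that every atom of $P$ has mass at most $\epsilon/(18s^3)$. Then there are a unit vector $\mathbf v$ and non-negative unit-norm representations $f_\theta:\mathbb R^N\to\mathbb R^{2s+2}$ such that:*

1. *$\mathbf v^Tf_\theta=h_\theta/2$ for all $\theta$, outside one set of probability at most $\epsilon$.*
2. *Put $\mathcal V_{il}=\{f_\theta(\mathbf x_i)^Tf_\theta(\mathbf x_l)\}_\theta$. Let $\mathcal U$ consist of all tuples $\mathbf u_1,\dots,\mathbf u_m\in\ell_2$ with $\operatorname{dist}(\mathbf u_i^T\mathbf u_l,\mathcal V_{il})\le1/\Lambda$ whenever $|\mathcal V_{il}|\le2$, including $i=l$. If $m\ge Cs^4/\epsilon^2$ and $\Lambda\ge Cs^2/\epsilon^2$, then*

$$\mathbb E\sup_{\mathcal U}\Big\|\frac1m\sum_{i=1}^m\xi_i\mathbf u_i\Big\|\le5\epsilon. \tag{4}$$

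- The left side of (4) is the expected ERC of all unit classifiers on all representations that obey the constraints. It makes no reference to an architecture. The representation is purpose-built, however, and need not be the last layer of the original network.

- Parities have circuit size $O(N)$. For a small fixed $\epsilon$ and large $N$, (4) then holds with $m=O(N^4)$ and $\Lambda=O(N^2)$. By (3), the same family has $A_D\ge\frac12-\frac32\epsilon-\sqrt{D/2^N}$. By Theorem 1, convex bounds with fixed $k$ and polynomial $\Lambda$ stay above a positive constant, independent of $\epsilon$, until $m=2^{\Omega(N)}$.

## 4 PROOFS

### 4.1 PROOF OF THEOREM 1

We first extract nearly orthogonal witnesses from the failure of all kernels. A similar duality underlies statistical query lower bounds for agnostic learning (Diakonikolas et al., 2021).

**Lemma 1.** *Let $0\le\rho<A_D$. There are a finite probability space $J$, networks $g_j\in\mathcal G$ and functions $\phi_j:\mathbb R^N\to[-1,1]$, for $j\in J$, such that $\mathbb E_{\mathbf x}\phi_jg_j\ge\rho$ and*

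$$\mathbb E_{\mathbf x}\big(\mathbb E_j\,\phi_j(\mathbf x)h_j\big)^2\le\frac2D\,\mathbb E_jh_j^2\qquad\text{for all }h\in\mathbb R^J. \tag{5}$$

*Proof.* Let $\mathcal W$ be the set of $\phi$ with $|\phi|\le1$ and $\mathbb E\phi g\ge\rho$ for some $g\in\mathcal G$. Let $\mathbb E\|\Phi\|^2\le1$. Some $g\in\mathcal G$ has $L^1$ distance greater than $\rho$ from the convex set $\{\mathbf u^T\Phi:\|\mathbf u\|^2\le D\}$. The Hahn–Banach theorem gives $|\phi|\le1$ with $\mathbb E\phi g-\sqrt D\,\|\mathbb E\phi\Phi\|\ge\rho$. Thus every such $\Phi$ admits a $\phi\in\mathcal W$ with $\|\mathbb E\phi\Phi\|^2\le1/D$.

Suppose that every convex combination of the operators $\phi\otimes\phi$, $\phi\in\mathcal W$, on $L^2(P)$ has norm greater than $2/D$. Separate these combinations from the ball of radius $2/D$ in the compact self-adjoint operators. This gives $\kappa=\sum_b\lambda_b\,e_b\otimes e_b$, with orthonormal $e_b$ and $\sum_b|\lambda_b|=1$, such that $\langle\phi,\kappa\phi\rangle\ge2/D$ on $\mathcal W$. The map $\Phi=(|\lambda_b|^{1/2}e_b)_b$ contradicts the previous paragraph.

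Hence some mixture has $\|\mathbb E_j\phi_j\otimes\phi_j\|\le2/D$. This operator is $SS^*$ for $Sh=\mathbb E_jh_j\phi_j$, which proves (5). ∎

The theorem is trivial if $A_D=0$. Otherwise fix $0\le\rho<A_D$ and apply the lemma. We construct a matrix $K\in\mathcal K$ that correlates with the signs. Its entries are obtained by reweighting $J$ locally, an idea taken from pseudo-calibration (Barak et al., 2016). Set

$$\alpha=\frac{\gamma}{20k\Lambda}\le\frac1{40},\qquad\tau=\frac{\alpha^3}m,\qquad\delta=\frac2D=\frac{\alpha^9}{m^{r_k}}.$$

Let $c(\mathbf x)=\mathbb E_j\phi_j(\mathbf x)g_j(\mathbf x)$. Put $\beta(\mathbf x)=1/\sqrt k$ if $k\ge3$, and $\beta(\mathbf x)=[c(\mathbf x)]_+^2/4$ if $k=2$. In both cases $0\le\beta\le1/\sqrt k$. Moreover, $\mathbb E\beta c\ge\rho/\sqrt k$ in the first case, and $\mathbb E\beta c\ge\rho^3/4$ in the second, by Jensen's inequality. Since $\rho$ can approach $A_D$, it suffices to prove

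$$\mathbb E\hat B_m\ge\mathbb E\beta c-\gamma. \tag{6}$$

**Step 1: a spectral projection.** We work in $L^2(J;\ell_2)$, on which scalar functions of $j$ act by multiplication. Let $V=(\mathbf v_j)_j$, $F(\mathbf x)=(f_j(\mathbf x))_j$ and $\phi(\mathbf x)=(\phi_j(\mathbf x))_j$. For a uniform sign $\sigma$, put

$$y(\mathbf x,\sigma)=\big(1+\sigma\beta(\mathbf x)\phi(\mathbf x)\big)F(\mathbf x),\qquad\Sigma=\mathbb E_{\mathbf x,\sigma}\,y\otimes y.$$

Let $\Pi$ project onto the span of the orthonormal eigenvectors $e_b$ of $\Sigma$ with eigenvalue greater than $\tau$. Put $w=y-\Pi y$. For all $h\in L^2(J;\ell_2)$ and all $j$ of positive probability,

$$\mathbb E_{\mathbf x,\sigma}\langle w,h\rangle^2\le\tau\|h\|^2,\qquad\sum_b\|e_b(j)\|^2\le4/\tau. \tag{7}$$

The first inequality follows from the choice of $\Pi$. For the second, take the trace of the $j$th diagonal block in $\tau\Pi\preceq\Sigma$ and use $\|y(j)\|\le2$.

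**Step 2: most samples are good.** Write $F_i=F(\mathbf x_i)$, $\phi^i=\phi(\mathbf x_i)$ and $\phi^0=1$. Let $G_{ab}$ be the function of $j$ given by the $(a,b)$ entry of the Gram matrix $G_j$ of network $j$. Call $i\in\{1,\dots,m\}$ *good* if the following three conditions hold.

(a) For both signs $\sigma$, we have $|\langle w(\mathbf x_i,\sigma),h\rangle|\le\alpha$ for $h=V$, and for $h=F_l$ and $h=\phi^lF_l$ with $1\le l\le m$, $l\ne i$.

(b) We have $|\mathbb E_j\phi^i\phi^l|\le\alpha$ and $|\mathbb E_j\phi^i\phi^lG_{ab}|\le\alpha$ whenever $l,a,b\in\{0,\dots,m\}\setminus\{i\}$ include at most $r_k$ distinct non-zero indices.

(c) If $k\ge3$, the operator $\Pi\phi^i\Pi$ has norm at most $\alpha$. If $k=2$, the vector $\Pi(\phi^iV)$ has norm at most $\alpha$.

Goodness does not depend on $\xi$. To estimate its probability, condition on the samples other than $\mathbf x_i$. By (7) and Markov's inequality, (a) fails with probability at most $4m\tau/\alpha^2=4\alpha$. Condition (b) consists of at most $128m^{r_k}$ tests. By (5), it fails with probability at most $128m^{r_k}\delta/\alpha^2\le\alpha$.

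For (c), inequalities (5) and (7) give

$$\mathbb E\|\Pi\phi^i\Pi\|_F^2\le\delta\,\mathbb E_j\sum_{b,b'}\big(e_b(j)^Te_{b'}(j)\big)^2\le\frac{16\delta}{\tau^2}\le16\alpha^3\qquad(k\ge3),$$

$$\mathbb E\|\Pi(\phi^iV)\|^2\le\delta\,\mathbb E_j\sum_b\big(e_b(j)^T\mathbf v_j\big)^2\le\frac{4\delta}\tau=4\alpha^6\qquad(k=2).$$

So (c) fails with probability at most $16\alpha$, and $i$ is good with probability at least $1-21\alpha$.

**Step 3: a positive semidefinite matrix.** Put $\psi_i=\xi_i\beta(\mathbf x_i)\phi^i$ for good $i$. Put $\psi_a=0$ for every other index, including $a=0$. Define

$$Q_{ab}=\mathbb E_j\Big[G_{ab}\prod_{i\in\{a,b\}}(1+\psi_i)\Big],$$

where the product has a single factor if $a=b$. Let $y_0=V$ and $y_i=(1+\psi_i)F_i$. Let $u_a=\Pi y_a$ if $a$ is good, and $u_a=y_a$ otherwise.

For $a\ne b$ we have $Q_{ab}=\langle y_a,y_b\rangle$. If neither index is good, this equals $\langle u_a,u_b\rangle$. If $a$ is good, then $Q_{ab}-\langle u_a,u_b\rangle=\langle y_a-\Pi y_a,y_b\rangle$, whether or not $b$ is good. By (a), this has absolute value at most $2\alpha$.

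On the diagonal, $\|u_a\|^2=Q_{aa}$ unless $a$ is good. For good $i$ we claim that

$$\|u_i\|^2\le Q_{ii}+4\alpha. \tag{8}$$

Suppose $k\ge3$. The Cauchy–Schwarz inequality with the weight $1+\psi_i\ge0$, together with (c), gives

$$\|u_i\|^4=\langle u_i,(1+\psi_i)F_i\rangle^2\le\langle u_i,(1+\psi_i)u_i\rangle\,Q_{ii}\le(1+\alpha)\|u_i\|^2Q_{ii}.$$

Since $Q_{ii}\le2$, this proves (8).

Suppose $k=2$, and evaluate $\beta$ and $c$ at $\mathbf x_i$. We have $\|y_i\|^2\le(1+\beta)Q_{ii}\le Q_{ii}+2\beta$. If $c\le0$, then $\beta=0$ and (8) follows. If $c>0$, then (c) gives

$$\|y_i-u_i\|\ge\langle y_i,\phi^iV\rangle-\langle y_i,\Pi(\phi^iV)\rangle\ge c-\beta-2\alpha\ge\tfrac34c-2\alpha.$$

Hence $\|y_i-u_i\|^2\ge\frac9{16}c^2-3\alpha\ge2\beta-3\alpha$, and (8) follows from Pythagoras' theorem.

Let $K$ be the Gram matrix of $u_0,\dots,u_m$, with each diagonal entry raised to $Q_{aa}$ if it is smaller. Then $K$ is positive semidefinite and within $4\alpha$ of $Q$. Its off-diagonal entries are within $2\alpha$ of those of $Q$.

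**Step 4: the batch constraints.** For $|T|\le k$ define

$$\nu_T=1+\sum_{i\in T}\psi_i+\sum_{i<l\in T}\psi_i\psi_l=\frac12\Big(1+\sum_{i\in T}\psi_i\Big)^2+\frac12\Big(1-\sum_{i\in T}\psi_i^2\Big).$$

This function is non-negative because $\beta^2\le1/k$.

Let $a,b\in T\cup\{0\}$. The difference $\nu_T-\prod_{i\in\{a,b\}}(1+\psi_i)$ is a sum of terms $\psi_i$ and $\psi_i\psi_l$ with $i\notin\{a,b\}$ and $l\ne i$. After multiplication by $G_{ab}$, each term involves at most $\min(k-1,3)$ samples other than $i$. This is why the exponent stops at three. Each non-zero term has a good index $i$, so (b) gives

$$\big|\mathbb E_j\nu_TG_{ab}-Q_{ab}\big|\le\Big(\sqrt k+\frac{k-1}2\Big)\alpha\le k\alpha.$$

In the same way, $|\mathbb E_j\nu_T-1|\le k\alpha<1$. The probability density $\bar\nu_T=\nu_T/\mathbb E_j\nu_T$ therefore satisfies $\mathbb E_j|\bar\nu_T-\nu_T|\le k\alpha$, and

$$\operatorname{dist}\big(K[T],\ \mathbb E_j\bar\nu_TG_j[T]\big)\le4\alpha+2k\alpha\le4k\alpha\le1/\Lambda. \tag{9}$$

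Thus $K\in\mathcal K$ for every sample and every choice of signs.

**Step 5: the value of the bound.** Constants in $\Omega$ cancel in (2), so assume $\omega_T(0)=0$. Then $|\omega_T(G_j[T])|\le L_T$. Convexity and (9) give

$$\omega_T(K[T])\le\mathbb E_j\,\nu_T\,\omega_T(G_j[T])+5k\alpha L_T.$$

Goodness is independent of the signs, so $\mathbb E_\xi\nu_T=1$ at every $j$. Summing over $T$ yields

$$\mathbb E_\xi\Omega(K)\le\sup_\theta\Omega(G_\theta)+5k\Lambda\alpha.$$

Finally, $\mathbb E_\xi\,\xi_iQ_{0i}$ equals $\beta(\mathbf x_i)c(\mathbf x_i)$ for good $i$, and is zero otherwise. Hence $\mathbb E\,\xi_iK_{0i}\ge\mathbb E\beta c-23\alpha$. Substituting $K$ in (2) proves (6), because $(23+5k\Lambda)\alpha\le\gamma$. ∎

### 4.2 PROOF OF THEOREM 2

We combine short parity checks among the samples with a mixing estimate, in the spirit of refutation algorithms for random constraint satisfaction (Feige et al., 2006; Allen et al., 2015).

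Identify $\{0,1\}^N$ with $\mathbb F_2^N$. Norms, convolutions and Fourier coefficients $\hat h(\theta)$ refer to the uniform measure. We use two standard facts. First, symmetrization and contraction (Ledoux & Talagrand, 1991) give, for a bounded class of functions $H$, i.i.d. points $y_a$ and independent signs $\varepsilon_a$,

$$\mathbb E\sup_H\frac1q\sum_{a=1}^q|H(y_a)|\le\sup_H\mathbb E|H|+2\,\mathbb E\sup_H\frac1q\sum_{a=1}^q\varepsilon_aH(y_a). \tag{10}$$

Second, Grothendieck's inequality holds with constant $2$ (Krivine, 1979). For vectors of squared norm at most $2$, it gives

$$\Big|\sum_{a,b}M_{ab}\langle u_a,u'_b\rangle\Big|\le4\max_{\sigma,\sigma'\in[-1,1]^q}\sum_{a,b}M_{ab}\sigma_a\sigma'_b. \tag{11}$$

The next lemma is a bipartite form of the cut norm sampling bound of Rudelson & Vershynin (2007).

**Lemma 2.** *Fix $h:\mathbb F_2^N\to\mathbb R$ and let $y_1,\dots,y_q,y'_1,\dots,y'_q$ be independent and uniform. Then*

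$$S(h):=\max_{\sigma,\sigma'\in[-1,1]^q}\frac1{q^2}\sum_{a,b}h(y_a+y'_b)\sigma_a\sigma'_b\quad\text{satisfies}\quad\mathbb ES(h)\le\max_\theta|\hat h(\theta)|+\frac{4\|h\|_2}{\sqrt q}.$$

*Proof.* Put $H_\sigma(y')=\frac1q\sum_a\sigma_ah(y_a+y')$, so that $S(h)=\max_\sigma\frac1q\sum_b|H_\sigma(y'_b)|$. Apply (10) to the points $y'_b$. Its last term is

$$2q^{-2}\sum_a\mathbb E\Big|\sum_b\varepsilon_bh(y_a+y'_b)\Big|\le2\|h\|_2/\sqrt q.$$

Its first term equals $\max_{|\zeta|\le1}\frac1q\sum_a|(h*\zeta)(y_a)|$, where $\zeta$ ranges over functions on $\mathbb F_2^N$. Apply (10) again, to the points $y_a$. The last term is now $2\,\mathbb E|\frac1q\sum_a\varepsilon_ah(y_a+y')|\le2\|h\|_2/\sqrt q$. The first is $\max_\zeta\|h*\zeta\|_1\le\max_\theta|\hat h(\theta)|$. ∎

The lower bound on $A_D$ is (3). Since $\mathcal K$ shrinks as $k$ grows, it remains to bound $\hat B_m$ for $k\le4$. Every $K\in\mathcal K$ is the Gram matrix of vectors $u_0,\dots,u_m$ with $\|u_a\|^2\le2$.

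**Pairs.** If $\mathbf x_a=\mathbf x_b$, then $|K_{0a}-K_{0b}|\le2/t$. Grouping equal samples gives $\hat B_m\le2/t+2\sqrt{n/m}\le8/\sqrt t$.

**Triples and quadruples.** Split the sample into blocks $I_1,\dots,I_t$ of size $q$, and put

$$Y=\sup_{K\in\mathcal K}\Big|\frac1{q^2}\sum_{a\in I_1,\,b\in I_2}\xi_a\xi_bK_{ab}\Big|.$$

We have $\frac1m\sum_i\xi_iK_{0i}\le\sqrt2\,\|\frac1m\sum_i\xi_iu_i\|$. Expanding the squared norm over pairs of blocks gives

$$\mathbb E\hat B_m\le\sqrt{2\,(2/t+\mathbb EY)}.$$

So it suffices to show that $\mathbb EY\le26/t$.

Put $\mathbf x_0=0$, so that $\mathbf v_\theta=f_\theta(\mathbf x_0)$. Let $\mathcal C=I_3\times I_4$ if $k=4$, and $\mathcal C=I_3\times\{0\}$ if $k=3$. Below, $(a,b)$ ranges over $I_1\times I_2$ and $(c,d)$ over $\mathcal C$.

Call $(a,b,c,d)$ a *collision* if $\mathbf x_a+\mathbf x_b=\mathbf x_c+\mathbf x_d$. At a collision, the $(a,b)$ and $(c,d)$ entries of every $G_\theta$ agree, so (1) gives $|K_{ab}-K_{cd}|\le2/t$. Define

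$$h(y)=\frac n{|\mathcal C|}\sum_{c,d}\mathbb 1[\mathbf x_c+\mathbf x_d=y],\qquad h'(y)=\frac n{q^2}\sum_{a,b}\xi_a\xi_b\,\mathbb 1[\mathbf x_a+\mathbf x_b=y].$$

Then

$$\frac1{q^2}\sum_{a,b}h(\mathbf x_a+\mathbf x_b)\xi_a\xi_bK_{ab}-\frac1{|\mathcal C|}\sum_{c,d}h'(\mathbf x_c+\mathbf x_d)K_{cd}=\frac n{q^2|\mathcal C|}\sum_{\text{collisions}}\xi_a\xi_b(K_{ab}-K_{cd}).$$

Each quadruple is a collision with probability $1/n$. Let $Y'$ be the supremum over $\mathcal K$ of the absolute value of the second term on the left. Writing $1=h-(h-1)$ and using (11), we obtain

$$\mathbb EY\le2/t+4\,\mathbb ES(h-1)+\mathbb EY'. \tag{12}$$

Here $S(h-1)$ is evaluated on the blocks $I_1,I_2$, which are independent of $h$.

An average of $q$ independent signs has second moment $1/q$ and fourth moment at most $3/q^2$. We have $\hat h(0)=1$, and every other $\hat h(\theta)$ is a product of $k-2$ independent averages of this kind. Bound the largest Fourier coefficient by the $\ell_4$ norm of the coefficients, and use Parseval's identity for $\|h-1\|_2$. Since $q^{2(k-2)}\ge q^{k-1}\ge t^4n$, Lemma 2 gives

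$$\mathbb ES(h-1)\le\Big(\frac{9n}{q^{2(k-2)}}\Big)^{1/4}+4\Big(\frac n{q^{k-1}}\Big)^{1/2}\le\frac{\sqrt3}t+\frac4{t^2}\le\frac3t.$$

Every Fourier coefficient of $h'$ is a product of two such averages, and $h'$ is independent of the blocks $I_3,I_4$. For $k=4$, the same calculation gives $\mathbb EY'\le4\,\mathbb ES(h')\le12/t$. For $k=3$, we have directly $\mathbb EY'\le2\,\mathbb E\|h'\|_2\le2\sqrt n/q\le2/t^2$. In both cases (12) gives $\mathbb EY\le26/t$. ∎

### 4.3 PROOF OF THEOREM 3

The representation records the wire values of the circuit, as in the Cook–Levin reduction. A small fraction of the inputs serve as references, and inner products with them check this record.

**The representation.** Let $M=2s+2$. Index the standard basis of $\mathbb R^M$ as $\mathbf e_{a,z}$, with $0\le a\le s$ and $z\in\{0,1\}$. The *fixed references* are the following vectors, scaled to unit norm:

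- the basis vectors $\mathbf e_{a,z}$;
- the wire checks $\mathbf e_{a,0}+\mathbf e_{a,1}$, for $0\le a\le s$;
- the gate checks $\mathbf e_{a,1}+\mathbf e_{b,1}+2\mathbf e_{c,1}$, for $1\le a\le b<c\le s$;
- the output check $\mathbf e_{0,1}+\mathbf e_{s,1}$.

The *parameter references* are $\mathbf e_{a,\theta_a}$, for $1\le a\le p$. There are at most $9s^3$ references in all.

By the assumption on atoms, we can assign to the references disjoint cells of $\mathbb R^N$, each of probability between $\epsilon/(18s^3)$ and $\epsilon/(9s^3)$. On a cell, let $f_\theta$ equal its reference. Call all other inputs *ordinary*. If $\mathbf x$ is ordinary and its circuit has wire values $z_1,\dots,z_s$ on the input $\theta$, set

$$f_\theta(\mathbf x)=\frac1{\sqrt2}\,\mathbf e_{0,z_0}+\frac1{\sqrt{2s}}\sum_{a=1}^s\mathbf e_{a,z_a} \tag{13}$$

with $z_0=z_s$. Here $z_s=1$ means $h_\theta(\mathbf x)=1$. The first assertion holds with $\mathbf v=(\mathbf e_{0,1}-\mathbf e_{0,0})/\sqrt2$.

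**Rigidity of the references.** Put $\eta=1/\Lambda$ and $\zeta=2\sqrt{M\eta}$. For large $C$ we have $\zeta\le\epsilon$ and $3\zeta<1/(4\sqrt s)$. Also, every cell contains a sample, except with probability $9s^3e^{-m\epsilon/(18s^3)}\le\epsilon$. On this event, select one sample from each cell and fix a tuple in $\mathcal U$. All its vectors have squared norm at most $1+\eta\le2$.

Let $U$ have as its columns the $M$ vectors selected for the basis references. Then $U^TU$ is entrywise within $\eta$ of the identity, so $\|U\|^2\le2$. If $\mathbf y$ is a unit vector and $\|U^T\mathbf u_i-\mathbf y\|_\infty\le\eta$, then

$$\|\mathbf u_i-U\mathbf y\|^2\le(1+\eta)-2(1-\eta\sqrt M)+(1+\eta M)\le\zeta^2. \tag{14}$$

In particular, the vector selected for a fixed reference $\mathbf r$ is within $\zeta$ of $U\mathbf r$.

**Decoding.** Let $i$ be an ordinary sample or a selected parameter reference. Each coordinate of $f_\theta(\mathbf x_i)$ takes at most two values as $\theta$ varies. We can therefore round every coordinate of $U^T\mathbf u_i$ to one of these values, obtaining $\mathbf y_i$ with $\|U^T\mathbf u_i-\mathbf y_i\|_\infty\le\eta$.

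Suppose that $\|\mathbf u_l-U\mathbf r\|\le\zeta$ for a unit vector $\mathbf r$, and that $|\mathcal V_{il}|\le2$. Then

$$\operatorname{dist}(\mathbf y_i^T\mathbf r,\mathcal V_{il})\le\sqrt2\,\zeta+\eta\sqrt M+\eta\le3\zeta<\frac1{4\sqrt s}. \tag{15}$$

We apply (15) to four kinds of references. In each case a wrong value of $\mathbf y_i^T\mathbf r$ would be at distance at least $1/(4\sqrt s)$ from $\mathcal V_{il}$.

1. For a wire check, $\mathcal V_{il}$ is a singleton. For ordinary $i$, these checks force $\mathbf y_i$ to have the form (13) with some bits $z_0,\dots,z_s$. For the $a$th parameter reference, they force $\mathbf y_i=\mathbf e_{a,\theta_a}$ with some bit $\theta_a$. This defines one parameter vector $\theta$. All these $\mathbf y_i$ are unit vectors, so (14) applies to them.
2. For an ordinary sample and the $a$th parameter reference, $\mathcal V_{il}=\{1/\sqrt{2s}\}$. This forces $z_a=\theta_a$.
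3. For bits, $z_c=\mathrm{NAND}(z_a,z_b)$ holds if and only if $z_a+z_b+2z_c\in\{2,3\}$. The gate checks therefore force every gate of the circuit of $\mathbf x_i$ to be evaluated correctly.
4. For the output check, $\mathbf y_i^T\mathbf r=(z_0+z_s/\sqrt s)/2$ and $\mathcal V_{il}\subseteq\{0,(1+1/\sqrt s)/2\}$. This forces $z_0=z_s$.

Thus $\|\mathbf u_i-Uf_\theta(\mathbf x_i)\|\le\zeta$ for all ordinary $i$, with a common $\theta$.

**The bound.** For fixed $\theta$, the norm of $\frac1m\sum_{i\text{ ordinary}}\xi_if_\theta(\mathbf x_i)$ has mean at most $1/\sqrt m$. It changes by at most $2/m$ when one sign is flipped. By the bounded differences inequality, its maximum over the $2^p$ parameters has mean at most $(1+\sqrt{2p})/\sqrt m$.

The samples in the cells contribute at most $\sqrt2\,\epsilon$ in expectation, and so does the event that some cell is empty. The left side of (4) is therefore at most

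$$\sqrt2\,\frac{1+\sqrt{2p}}{\sqrt m}+\zeta+2\sqrt2\,\epsilon\le5\epsilon.\qquad∎$$
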